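# The Exact Rate of Algorithmic Luckiness

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithmic luckiness theorem of Herbrich and Williamson (2002) bounds the prediction error of a learning algorithm in terms of the number $2^d$ of loss vectors it can produce from a typical double sample. We determine the asymptotically best bound of this kind, for every training error and every ratio of $d$ to the sample size $m$. For consistent algorithms the original leading term $2d/m$ becomes $1-2^{-d/m}$, as long as this is at most $1-e/4$. Beyond that point the formula fails, and the optimal bound is linear in $d$. The proof replaces the union bound over hypotheses by a recursion for the number of reachable loss vectors. We also give finite-sample bounds, with optimal leading constants, which improve both original theorems wherever those are non-trivial.

## 1. Introduction

A learning algorithm usually visits only a small part of its hypothesis space. Building on Shawe-Taylor et al. (1998), Herbrich and Williamson (2002) turned this observation into a generalisation error bound. One draws a ghost sample, retrains on subsamples of the resulting double sample, and counts the outcomes that are at least as lucky as the observed one. If the count is small with high probability, the algorithm generalises.

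How much does such a count actually guarantee? Two features distinguish it from the size of a finite hypothesis class. The hypotheses being counted depend on the data, so they can memorise examples. Moreover, the count is controlled only on typical double samples, and its expectation may be far larger. Herbrich and Williamson proceed by symmetrisation and a union bound, and they close by asking whether the union bound can be avoided.

In this paper we find the exact trade-off between the count, the training error and the prediction error. After fixing the model (Section 2) and reviewing earlier bounds (Section 3), we state the main theorem and its finite-sample companion (Section 4). We then construct algorithms which attain the trade-off at every point (Section 5). The upper bounds are proved in Appendix A.

### 1.1 Notation and Background

We write $[n]=\{1,\dots,n\}$, and $\boldsymbol y_{[1:m]}$ for the first $m$ entries of $\boldsymbol y$. The binary entropy in nats is $H$, and
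$$\mathrm{kl}(r\|p)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}.$$
We use the conventions $0\cdot\infty=0$ and $0^0=1$, and assume all events measurable. Concavity gives $1-\theta x\ge(1-\theta)^x$ for $\theta,x\in[0,1]$. We also need three published facts.

- **(F1)** If $k\le nq$ is an integer, then $\mathbf P(\mathrm{Bin}(n,q)\ge k)\ge1/2$ (Kaas and Buhrman, 1980).
- **(F2)** A real random variable with a log-concave density exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007).
- **(F3)** For $q\in[0,1]$, $\ln(1-q+qe^{-\lambda})\le-\lambda q+\lambda^2/8$. A sum of $m$ independent centred variables in $[-1,1]$ exceeds $t>0$ with probability at most $e^{-t^2/(2m)}$ (Hoeffding, 1963).

## 2. The Learning Model

Examples are drawn independently from a distribution $P$ on $\mathcal Z$. An algorithm $\mathcal A$, not necessarily permutation invariant, maps a training sample $\boldsymbol z\in\mathcal Z^m$ to a hypothesis.

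**Definition 1 (Prediction and training error)** Let $\ell_{\boldsymbol z}(\zeta)\in[0,1]$ be the loss of $\mathcal A(\boldsymbol z)$ on the example $\zeta$. Put
$$R(\boldsymbol z)=\int\ell_{\boldsymbol z}\,dP,\qquad \widehat R(\boldsymbol z)=\frac1m\sum_{j=1}^m\ell_{\boldsymbol z}(z_j).$$

Let $\boldsymbol y$ be a sample of length at least $m$. A *subsample* is a vector $\boldsymbol y_{\boldsymbol i}=(y_{i_1},\dots,y_{i_m})$ with distinct indices in any order. Its *loss vector* lists the values of $\ell_{\boldsymbol y_{\boldsymbol i}}$ on all of $\boldsymbol y$. The next definition is due to Herbrich and Williamson.

**Definition 2 (Luckiness and $\omega$-smallness)** A *luckiness* is a real function $L$ of the training sample. The *lucky set* of $\boldsymbol y$ consists of the loss vectors of subsamples with $L(\boldsymbol y_{\boldsymbol i})\ge L(\boldsymbol y_{[1:m]})$. Let $\mathcal N_\tau(\boldsymbol y)$ be the least number of closed $\|\cdot\|_1$-balls of radius $2m\tau$ that cover it. We call $L$ *$\omega$-small at scale $\tau\ge0$* if, for all $m$, all $\delta\in(0,1]$ and all $P$,
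$$\mathbf P_{\mathbf Y\sim P^{2m}}\big(\mathcal N_\tau(\mathbf Y)>\omega(L(\mathbf Y_{[1:m]}),m,\delta)\big)\le\delta .$$

Thus $\mathcal N_0$ is the size of the lucky set. The original definition uses open balls, so its scale $1/(2m)$ for binary losses is our scale $0$. At other scales the original condition implies ours.

## 3. Earlier Bounds

The result to be improved is the following.

**Theorem 3 (Herbrich and Williamson, 2002, Theorems 8 and 9)** *Let $L$ be $\omega$-small at scale $\tau$, fix $d\in\mathbb N$ and $\delta\in(0,1]$, and put $D=d+\log_2(4/\delta)$. With probability at least $1-\delta$, if $\omega(L(\boldsymbol z),m,\delta/4)\le2^d$, then*
$$R\le\widehat R+\sqrt{8D/m}+4\tau.\tag{1}$$
*For a binary loss at scale $0$, under the further condition $\widehat R=0$, the conclusion can be replaced by*
$$R\le2D/m.\tag{2}$$

Two other lines of work give better constants for related quantities.

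- **Exact tails and larger ghost samples.** The usual recipe compares a training error $r$ with a ghost error close to the prediction error $p$. With the exact hypergeometric tail, as in Leboeuf et al. (2021), a double sample gives the exponent
$$\mathrm{Hyp}(r,p)=\mathrm{kl}\big(r\,\big\|\,\tfrac{r+p}2\big)+\mathrm{kl}\big(p\,\big\|\,\tfrac{r+p}2\big).$$
For a fixed class, one approaches the finite-class constants by making the ghost sample much longer than $m$ (Devroye, 1982; Komlós et al., 1992; Catoni, 2007; Leboeuf et al., 2021). Definition 2 supplies no count on such samples.
- **Conditional mutual information.** If the count never exceeds $2^d$, the results of Steinke and Zakynthinou (2020) bound the expected gap by $\sqrt{2d\ln2/m}$, and the expected error of a consistent algorithm by $d/m$. Grünwald et al. (2021) give PAC-Bayesian versions, and Lu et al. (2026) allow ghost samples of any length.

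Information measures can be much smaller than a count, as can the data-dependent Rademacher complexities of Foster et al. (2019) and Sachs et al. (2023). Our optimality claims concern bounds in terms of $\omega$.

## 4. Optimal Algorithmic Luckiness Bounds

There are two simple ways to overfit. An algorithm can *select* from a fixed list a hypothesis with prediction error $p$ and training error $r$. This takes a list of about $e^{m\,\mathrm{kl}(r\|p)}$ hypotheses. Alternatively, it can err everywhere except on a fraction $1-r$ of the training examples, which it *memorises*. Section 5 shows that this can be done with about $e^{mJ(r)}$ loss vectors on a double sample, where
$$J(r)=\ln4+r\ln r-(1+r)\ln(1+r).$$
The two methods can be used on different parts of the input space.

**Definition 4 (Luckiness rate)** For $r\ge0$ and $p\in[0,1]$ let
$$\Phi(r,p)=\inf\big\{(1-\alpha)\,\mathrm{kl}(r_0\|p_0)+\alpha J(r_1)\big\}.$$
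The infimum is over $\alpha,r_1\in[0,1]$ and $0\le r_0\le p_0\le1$ such that
$$(1-\alpha)r_0+\alpha r_1\le r,\qquad(1-\alpha)p_0+\alpha\ge p.$$

Lemma 9 shows that $\Phi(r,p)=\mathrm{kl}(r\|p)$ whenever $p/(2-p)\le r\le p$, and that
$$\Phi(0,p)=\begin{cases}-\ln(1-p),&p\le1-e/4,\\ \ln4-\frac4e(1-p),&p\ge1-e/4.\end{cases}\tag{3}$$
Our main theorem says that no algorithm overfits more cheaply than these mixtures.

**Theorem 5 (Optimal algorithmic luckiness bound)** *Let the loss take values in $[0,1]$ and let $L$ be $\omega$-small at scale $0$. Fix $P$, $m$, $d\in\mathbb N$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $\boldsymbol z\sim P^m$, if $\omega(L(\boldsymbol z),m,\delta^2/8)\le2^d$, then*
$$\Phi\big(\widehat R(\boldsymbol z),R(\boldsymbol z)\big)\le h:=\frac1m\Big(\sqrt{d\ln2}+50\sqrt{\ln(7m/\delta)}\Big)^2.$$

Here $h=(1+o(1))\,d\ln2/m$ whenever $d/\ln(7m/\delta)\to\infty$. Theorem 8 below shows that $\Phi$ is best possible at every point. Inverting (3) gives the optimal form of (2).

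**Corollary 6 (Consistent algorithms)** *If in addition $\widehat R(\boldsymbol z)=0$, the conclusion of Theorem 5 reads*
$$R(\boldsymbol z)\le\begin{cases}1-e^{-h},&h\le\ln(4/e),\\ 1-\frac e4(\ln4-h),&h\ge\ln(4/e).\end{cases}$$

The table gives the limiting bounds on $R$ for consistent algorithms, with $\delta$ and $d/m$ fixed.

| $d/m$ | Bound (2) | Exponent Hyp | Corollary 6 (attained) | Fixed list of size $2^d$ |
|---|---|---|---|---|
| 0.1 | 0.20 | 0.10 | 0.07 | 0.07 |
| 0.5 | trivial | 0.42 | 0.29 | 0.29 |
| 1 | trivial | 0.71 | 0.53 | 0.50 |

For small gaps the exponent doubles: $\Phi(\frac12-\varepsilon,\frac12)\sim2\varepsilon^2$, whereas $\mathrm{Hyp}(\frac12-\varepsilon,\frac12)\sim\varepsilon^2$.

The proof of Theorem 5 has three steps.

1. We go through the double sample and either commit each example to the training sample or discard it. A weighted count of the loss vectors that remain reachable satisfies a Pascal-type recursion.
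2. The recursion forces the logarithm of this count to fall, on average, by an amount depending on the mean loss of the remaining hypotheses at the current example.
3. Read in reverse order, the discarded examples are fresh test points, so these mean losses are governed by the prediction error. Their fluctuations are unknown, which is why a convex envelope appears.

The recursion is related to the inductive proof of the lemma of Sauer (1972). Bounding a logarithmic partition function through one-step increments is the idea of the cavity method (Aizenman et al., 2003). The exponential weighting of training errors is familiar from Catoni (2007).

The remainder in Theorem 5 is large when $d$ is small. The next theorem covers that range, and also positive scales, under exactly the conditions of Theorem 3.

**Theorem 7 (Finite-sample bounds)** *Let $L$ be $\omega$-small at scale $\tau$. Fix $P$, $m$, $d\in\mathbb N$, $\delta\in(0,1]$ and $\lambda\in(0,1/5]$, and put $\Lambda=d\ln2+\ln(4e/\delta)$. Each of the following holds with probability at least $1-\delta$.*

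1. *If $\tau=0$, $\widehat R=0$ and $\omega(L(\boldsymbol z),m,\delta/4)\le2^d$, then $R\le\Lambda/m$.*
2. *If $\omega(L(\boldsymbol z),m,\delta/4)\le2^d$, then $R\le\widehat R+\frac\Lambda{m\lambda}+\frac\lambda8+2(1+5\lambda)\tau$.*

For $m\ge200\Lambda$, the choice $\lambda=\sqrt{8\Lambda/m}$ gives
$$R\le\widehat R+\sqrt{\frac{\Lambda}{2m}}+2(1+5\lambda)\tau.\tag{4}$$
Since $\Lambda\le1.2D$, part 1 improves (2), and (4) improves (1). If $m<200\Lambda$ and $x=\sqrt{8D/m}\le1$, take $\lambda=1/5$. Then $5\Lambda/m+1/40\le0.75x+0.14x<x$, so (1) is improved in this case too.

## 5. Examples of Extremal $\omega$-Small Luckiness Functions

### 5.1 Selection Combined with Memorisation

**Theorem 8 (The rate is attained)** *Let $0\le r<p\le1$ and $\rho>\Phi(r,p)$. There are an algorithm with zero-one loss, a luckiness that is $\omega$-small at scale $0$, and a distribution with the following property. For every fixed $\delta$, with probability tending to one as $m\to\infty$,*
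$$\omega(L(\boldsymbol z),m,\delta)\le e^{\rho m},\qquad\widehat R(\boldsymbol z)\le r+o(1),\qquad R(\boldsymbol z)\ge p-o(1).$$
*If $r=0$, the second condition can be replaced by $\widehat R(\boldsymbol z)=0$.*

**Proof** Choose parameters in Definition 4 with value $c$, and $\varepsilon>0$, such that $c+3\varepsilon<\rho$. If $r=0$, take $r_0=r_1=0$. Inputs are uniform on $[0,1]$ and all labels are $0$, so a hypothesis is identified with the set on which it predicts $1$. Cut $[0,1]$ into $m^3$ equal cells. Let $\Omega_1$ consist of $\lfloor\alpha m^3\rfloor$ cells and $\Omega_0$ of the others.

For each $m$ we draw two random objects.

- The first is a list of $M=\lceil\exp(m(1-\alpha)\mathrm{kl}(r_0\|p_0)+m\varepsilon)\rceil$ independent sets. Each contains each cell of $\Omega_0$ independently with probability $p_0$.
- The second is a family $\mathcal F$. It contains each set of cells of $\Omega_1$ independently with probability $q=\min\{1,e^{-m\alpha H(r_1)+m\varepsilon}\}$.

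Let $n_i$ be the number of training examples in $\Omega_i$. Call a sample *regular* if:

1. its examples lie in distinct cells and $|n_1-\alpha m|\le m^{2/3}$;
2. some listed set $C$ of measure at least $(1-\alpha)p_0-1/m$ contains exactly $\lfloor r_0n_0\rfloor$ of its examples;
3. some $F\in\mathcal F$ consists of exactly $\lceil(1-r_1)n_1\rceil$ of its cells.

Condition 1 holds with probability tending to one. Fix a sample satisfying it. Apply Stirling's formula to the occupied cells and Chebyshev's inequality to the unoccupied ones. This shows that each listed set satisfies condition 2 with probability at least $\exp(-m(1-\alpha)\mathrm{kl}(r_0\|p_0)-o(m))$. There are $\exp(m\alpha H(r_1)+o(m))$ candidates for $F$. Hence conditions 2 and 3 also hold with probability tending to one.

A binomial variable $S$ satisfies $\mathbf Ee^S\le e^{2\mathbf ES}$, so $\mathbf P(S>2\mathbf ES+m^2)\le e^{-m^2}$. There are $e^{O(m\ln m)}$ sets of at most $2m$ cells. Thus, with probability tending to one, every set of $n\le2m$ cells contains at most
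$$2q\binom nk+m^2\tag{5}$$
members of $\mathcal F$ of size $k$, for every $k$. For large $m$, fix a list and a family for which (5) holds and for which the probability of a regular sample tends to one.

On a regular sample the algorithm returns $C\cup(\Omega_1\setminus F)$, and we set $L=1$. Its training error is at most $(r_0n_0+r_1n_1)/m$, and its prediction error is at least $p-o(1)$, as required. On other samples it returns the empty set, and $L=0$.

It remains to verify $\omega$-smallness under an *arbitrary* distribution. By (F3), the ghost sample has more than $n_1+m^{2/3}$ examples in $\Omega_1$ with probability at most $\delta_m=e^{-m^{1/3}/2}$. Outside this event, if $L=1$, the double sample meets at most $2\alpha m+3m^{2/3}$ cells of $\Omega_1$.

Each lucky hypothesis is determined by a pair $(C,F)$, where $F$ consists of $(1-r_1)\alpha m+O(m^{2/3})$ of those cells. We have $2H(\frac{1-r_1}2)-H(r_1)=J(r_1)$. So (5) bounds the size of the lucky set by a deterministic number
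$$N_m=M\exp\big(m\alpha J(r_1)+m\varepsilon+o(m)\big),$$
which is at most $e^{\rho m}$ for large $m$. Put $\omega(1,m,\delta)=N_m$ when $m$ is large and $\delta>\delta_m$. In all other cases use the trivial value $4^m$. ∎

Since $\Phi(0,p)\sim p$ and $\Phi(\frac12-\varepsilon,\frac12)\sim2\varepsilon^2$, Theorem 8 also shows that the coefficients of $d$ in part 1 of Theorem 7 and in (4) cannot be reduced.

### 5.2 Memorisation Below the Scale of the Cover

Let $\tau\le1/2$, and let the learned hypothesis have loss $0$ on the training examples and $2\tau$ elsewhere. On any double sample, every loss vector lies within distance $2m\tau$ of the constant vector $\tau$. A constant luckiness is therefore $\omega$-small at scale $\tau$ with $\omega=1$. If $P$ has no atoms, then $R-\widehat R=2\tau$. So the leading coefficient of $\tau$ in (4) is optimal as well.

## 6. Conclusions

We have determined the asymptotically optimal algorithmic luckiness bound at scale $0$. For small errors, $2^d$ reachable loss vectors are as good as a fixed list of $2^d$ hypotheses. For large errors they are worse, and memorisation on a fixed region accounts for the whole difference. We have not optimised the remainder in Theorem 5. At positive scales we obtain only the optimal leading constants, and the exact rate there remains open.

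## Appendix A. Proofs

### A.1 A Dual Formula for the Rate

For $x\in[0,1]$ define
$$a(x)=\min\{-\ln(1-x),\ln2\},\qquad b(x)=\max\{0,\ln2x\},\qquad\psi=a+b.$$
On $[0,\frac12]$ we have $\psi(x)=-\ln(1-x)$, which is convex. On $[\frac12,1]$ we have $\psi(x)=\ln4x$, which is concave. Both $a$ and $\psi$ are $2$-Lipschitz, and $\psi(x)\le-\ln(1-x)$ everywhere.

For $\theta\in[0,1]$ let $\varphi_\theta$ be the largest convex function on $[0,1]$ below $f\mapsto\psi(\theta f)$. It lies above $\max\{0,\psi(\theta)-2\theta(1-f)\}$, with equality at both ends, so its slopes lie in $[0,2\theta]$. In particular, for each $p$ there is $c\in[0,2\theta]$ such that
$$\psi(\theta f)\ge\varphi_\theta(p)+c(f-p)\qquad\text{for all }f\in[0,1].\tag{6}$$

**Lemma 9 (Duality)** *For $r,p\in[0,1]$,*
$$\Phi(r,p)=\max_{\theta\in[0,1]}\{\varphi_\theta(p)+r\ln(1-\theta)\}.$$
*Some maximiser satisfies $\theta^2p(1-p)\le8\Phi(r,p)$. The function $\Phi$ is $2$-Lipschitz in $p$ and continuous in $r>0$. It satisfies (3), and it equals $\mathrm{kl}(r\|p)$ for $p/(2-p)\le r\le p$.*

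**Proof** The functions $\mathrm{kl}$ and $J$ are convex. Definition 4 is therefore a convex programme in the variables $\alpha$, $(1-\alpha)r_0$, $(1-\alpha)p_0$ and $\alpha r_1$. Hence $\Phi(\cdot,p)$ is convex, non-increasing and finite on $[0,\infty)$, and so continuous on $(0,\infty)$.

Let $\theta<1$ and $\lambda=-\ln(1-\theta)$. Differentiation gives
$$\min_{r_0\le p_0}\{\mathrm{kl}(r_0\|p_0)+\lambda r_0\}=-\ln(1-\theta p_0),\qquad\min_{r_1\in[0,1]}\{J(r_1)+\lambda r_1\}=\psi(\theta).$$
Consequently
$$\inf_{r'\ge0}\{\Phi(r',p)+\lambda r'\}=\min_{(1-\alpha)p_0+\alpha\ge p}\{-(1-\alpha)\ln(1-\theta p_0)+\alpha\psi(\theta)\}=\varphi_\theta(p).\tag{7}$$
In the last equality, "$\ge$" holds because $\varphi_\theta$ is convex and non-decreasing and $\psi(x)\le-\ln(1-x)$. For "$\le$", take any mixture of points $f$ with mean $p$. Split its mass on $\{\theta f>\frac12\}$ between $1/(2\theta)$ and $1$, preserving the mean. Then merge the mass on $\{\theta f\le\frac12\}$ into its mean $p_0$. Neither step increases the average of $\psi(\theta f)$.

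By (7), $\Phi(r,p)\ge\varphi_\theta(p)-\lambda r$. Equality holds when $-\lambda$ is a subgradient at $r$, and one exists if $r>0$. If $r=0$, we may take $r_0=r_1=0$, and the second equality in (7), with $\theta=1$, gives $\Phi(0,p)=\varphi_1(p)$. This proves the dual formula and with it the Lipschitz property. The tangent from $(1,\ln4)$ touches $-\ln(1-p)$ at $p=1-e/4$, which gives (3).

For the remaining claims, if $r\ge p$ then $\Phi=0$ and we take $\theta=0$. If $r<p=1$ there is nothing to prove. Suppose $r<p<1$ and put $\theta_*=(p-r)/(p(1-r))$.

If $r\ge p/(2-p)$, then $\theta_*\le\frac12$, and the dual objective at $\theta_*$ is
$$-\ln(1-\theta_*p)+r\ln(1-\theta_*)=\mathrm{kl}(r\|p).$$
The choice $\alpha=0$ gives $\Phi\le\mathrm{kl}$. So $\theta_*$ is a maximiser, and
$$\Phi(r,p)=\mathrm{kl}(r\|p)=\int_r^p\frac{x-r}{x(1-x)}\,dx\ge\frac{(p-r)^2}{2p(1-r)}\ge\frac{\theta_*^2p(1-p)}2 .$$
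If $r<p/(2-p)$, then $\Phi(r,p)\ge\Phi(p/(2-p),p)\ge p(1-p)/8$, so any maximiser will do. ∎

### A.2 A Recursion for Reachable Loss Vectors

Fix $\theta\in[0,1]$, $p>0$, a set $B\subseteq\mathcal Z^m$ on which $R\ge p$, and $\boldsymbol y\in\mathcal Z^{2m}$. Let $N_B(\boldsymbol y)$ be the number of distinct loss vectors of subsamples that belong to $B$. This number is invariant under permutations of $\boldsymbol y$.

Let $T,U\subseteq[2m]$ be disjoint. We think of $T$ as committed and $U$ as undecided. A subsample is *admissible* if it belongs to $B$, uses every index in $T$, and uses none outside $T\cup U$. Let $V(T,U)$ be the set of loss vectors of admissible subsamples, restricted to $T\cup U$. Put
$$w_T(v)=\prod_{j\in T}(1-\theta v_j),\qquad W(T,U)=\sum_{v\in V(T,U)}w_T(v).$$
For $v\in V(T,U)$ let $\boldsymbol z(v)$ be the admissible subsample producing $v$ whose index vector is lexicographically first. Define
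$$F_{T,U}(\zeta)=\frac1{W(T,U)}\sum_{v\in V(T,U)}w_T(v)\,\frac{p\,\ell_{\boldsymbol z(v)}(\zeta)}{R(\boldsymbol z(v))},$$
with $F_{T,U}\equiv p$ if $W(T,U)=0$. This function takes values in $[0,1]$, has mean $p$ under $P$, and depends only on the examples indexed by $T\cup U$.

**Lemma 10 (Recursion)** *If $k\notin T\cup U$ and $x=\theta F_{T,U}(y_k)$, then*
$$2W(T,U\cup\{k\})\ge e^{a(x)}\,W(T\cup\{k\},U)+e^{b(x)}\,W(T,U).$$

**Proof** Call the three counts $W$, $W^+$ and $W^-$, in the order displayed. Extend each $v\in V(T,U)$ by the coordinate $v_k=\ell_{\boldsymbol z(v)}(y_k)$. The extensions are distinct members of $V(T,U\cup\{k\})$. Hence $W\ge W^-$ and
$$\sum_{v\in V(T,U\cup\{k\})}\theta v_kw_T(v)\ge xW^-.$$
Also $V(T\cup\{k\},U)\subseteq V(T,U\cup\{k\})$, and $w_T(v)=w_{T\cup\{k\}}(v)+\theta v_kw_T(v)$. Summing this identity over $V(T,U\cup\{k\})$ gives $W\ge W^++xW^-$.

Average this inequality and $W\ge W^-$ with weights $\beta=e^{a(x)}/2\le1$ and $1-\beta$. The result follows because $1-\beta+\beta x=e^{b(x)}/2$. ∎

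### A.3 Basic Lemma for Typical Counts

**Lemma 11 (Basic lemma)** *Let $0\le r<p\le1$, and suppose that $\widehat R\le r$ and $R\ge p$ on $B\subseteq\mathcal Z^m$. Put $E=m\Phi(r,p)$. For $\mathbf Y\sim P^{2m}$ and $u>0$,*
$$\mathbf P\Big(\mathbf Y_{[1:m]}\in B,\ \ln N_B(\mathbf Y)<E-33\sqrt{Eu}-17u\Big)\le6\sqrt m\,e^{-u}.$$

**Proof** Take $\theta$ from Lemma 9 and $c$ from (6). Put $\nu=m\theta^2p(1-p)\le8E$, and fix $s\in(0,1/8]$.

Let $\sigma_1,\dots,\sigma_{2m}$ be fair bits, independent of each other and of $\mathbf Y$. Define
$$T_k=\{j\le k:\sigma_j=1\},\qquad U_k=\{k+1,\dots,2m\},\qquad W_k=W(T_k,U_k),$$
so that $W_0=N_B(\mathbf Y)$. Further, let
$$f_k=F_{T_{k-1},U_k}(Y_k),\qquad\xi_k=f_k-p,\qquad\Delta_k=a(\theta f_k)-a(\theta p).$$
Put $c'=c-8s\theta^2(1-2p)$, and note that $|c'|\le3\theta$. Consider
$$M_1=\frac{W_{2m}}{W_0}\exp\Big(\sum_{\sigma_k=1}a(\theta f_k)+\sum_{\sigma_k=0}b(\theta f_k)\Big),$$
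$$M_2=\prod_{\sigma_k=1}e^{-s\Delta_k}\prod_{\sigma_k=0}\big(2-e^{-s\Delta_k}\big),\qquad M_3=\prod_{\sigma_k=0}e^{-sc'\xi_k-s^2c'^2p(1-p)},$$
where $M_1=0$ if $W_0=0$. All three are non-negative, since $|s\Delta_k|\le1/8$.

*Each has expectation at most one.* Given $\mathbf Y$, the value $f_k$ is determined by $\sigma_1,\dots,\sigma_{k-1}$. Average over the bits from last to first. Lemma 10 gives $\mathbf EM_1\le1$. The two possible factors of $M_2$ at each step average to one, so $\mathbf EM_2=1$.

For $M_3$, condition on all the bits and on the examples with $\sigma_k=1$. Reveal the other examples in *decreasing* order of index. When $Y_k$ is about to be revealed, the function $F_{T_{k-1},U_k}$ is known, and so are the factors of $M_3$ with larger index. Thus $f_k\in[0,1]$ has conditional mean $p$ and conditional variance at most $p(1-p)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $\mathbf EM_3\le1$.

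*They control the count.* Suppose that exactly $m$ bits equal one, and that the corresponding subsample, in increasing order of index, belongs to $B$. Then $W_{2m}\ge(1-\theta)^{mr}$. Put $S=\sum_{\sigma_k=1}\Delta_k-\sum_{\sigma_k=0}\Delta_k$. Both sums have $m$ terms, so
$$\ln M_1\ge mr\ln(1-\theta)-\ln N_B+S+\sum_{\sigma_k=0}\psi(\theta f_k).$$
The function $\ln(2-e^{-x})$ has value $0$ and slope $1$ at zero, and second derivative at least $-4$ on $[-\frac18,\frac18]$. It is therefore at least $x-2x^2$ there, and
$$s^{-1}\ln M_2\ge-S-2s\sum_{\sigma_k=0}\Delta_k^2 .$$
Since $a$ is $2$-Lipschitz and $f_k^2\le f_k$,
$$\Delta_k^2\le4\theta^2\xi_k^2\le4\theta^2\big(p(1-p)+(1-2p)\xi_k\big).$$
Together with (6) this yields
$$\psi(\theta f_k)-2s\Delta_k^2\ge\varphi_\theta(p)+c'\xi_k-8s\theta^2p(1-p).$$
Finally, $s^{-1}\ln M_3\ge-c'\sum_{\sigma_k=0}\xi_k-9s\nu$. Adding the three estimates gives
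$$\ln M_1+s^{-1}(\ln M_2+\ln M_3)\ge E-\ln N_B-17s\nu.\tag{8}$$

By Markov's inequality, all three variables are at most $e^u$ outside an event of probability at most $3e^{-u}$. Choose $s=\min\{1/8,\sqrt{2u/(17\nu)}\}$, with $s=1/8$ if $\nu=0$. Outside that event, (8) implies
$$E-\ln N_B\le17s\nu+(1+2/s)u\le2\sqrt{34\nu u}+17u\le33\sqrt{Eu}+17u.$$

Exactly $m$ bits equal one with probability $\binom{2m}m4^{-m}\ge1/(2\sqrt m)$. Given any such bits, the selected subsample and $N_B(\mathbf Y)$ have the same joint law as $\mathbf Y_{[1:m]}$ and $N_B(\mathbf Y)$. Dividing $3e^{-u}$ by $1/(2\sqrt m)$ proves the lemma. ∎

### A.4 Proof of Theorem 5

Let $B$ be the set of training samples with $\omega(L(\boldsymbol z),m,\delta^2/8)\le2^d$ and $\Phi(\widehat R,R)>h$. Suppose that $P^m(B)>\delta$.

Lemma 11 concerns a fixed set of samples, whereas the lucky set depends on the observed luckiness. To pass between them, let $t$ be a median of $L$ conditional on $B$. The sets $B^+=B\cap\{L\ge t\}$ and $B^-=B\cap\{L\le t\}$ each have probability greater than $\delta/2$.

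Let $\mathbf Y=(\mathbf Z,\mathbf Z')$ be a double sample. With probability greater than $\delta^2/4$ we have $\mathbf Z\in B^+$ and $\mathbf Z'\in B^-$. Every member of $B^+$ is then at least as lucky as $\mathbf Z'$, so $N_{B^+}(\mathbf Y)\le\mathcal N_0((\mathbf Z',\mathbf Z))$. Applying $\omega$-smallness to $(\mathbf Z',\mathbf Z)$ gives
$$\mathbf P\big(\mathbf Z\in B^+,\ N_{B^+}(\mathbf Y)\le2^d\big)>\delta^2/8.\tag{9}$$

Put $u=2\ln(7m/\delta)$ and $A=\sqrt{d\ln2}$, so that $mh\ge(A+35\sqrt u)^2$. Split $B^+$ into the sets $B_j$ on which $\lfloor mR\rfloor=j$. For non-empty $B_j$ let $r_j=\sup_{B_j}\widehat R$. The Lipschitz and continuity properties in Lemma 9 give
$$E_j:=m\Phi(r_j,j/m)\ge mh-2\ge(A+34\sqrt u)^2.$$
If $r_j=0$ the supremum is attained, so continuity at zero is not needed. Since $E_j>0$, we have $r_j<j/m$. In particular $B_0$ is empty, and there are at most $m$ non-empty sets. Moreover,
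$$E_j-33\sqrt{E_ju}-17u\ge(A+34\sqrt u)(A+\sqrt u)-17u>d\ln2.$$
Since $N_{B_j}\le N_{B^+}$, Lemma 11 bounds the left side of (9) by $6m^{3/2}e^{-u}\le6\delta^2/49<\delta^2/8$. This is a contradiction. ∎

### A.5 Proof of Theorem 7

Here we thin the ghost sample in favour of examples with large loss. Ghost samples consisting of errors appear in Campi and Garatti (2008) and Høgsgaard (2026). We extract ours from an ordinary ghost sample, so that $\omega$-smallness still applies. Write
$$S_k(x)=\sum_{j=0}^k\binom{m+j-1}jx^j.$$

**Lemma 12 (Thinning)** *Let $L$ be $\omega$-small at scale $\tau$. Let $\theta\in(0,1]$ and $\Gamma>0$, let $0\le K\le n\le m$ be integers, and put*
$$\kappa=\max\Big\{\frac\theta{1-\theta},\ \frac{\theta(m+K-1)}{n-K+1}\Big\}.$$
*Suppose that every $\boldsymbol z\in B$ has $R>0$ and $\omega(L(\boldsymbol z),m,\delta/4)\le2^d$, and admits an integer $0\le k(\boldsymbol z)\le K$ with*
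$$k(\boldsymbol z)(1-R)\le(m-n)R,\qquad(1-\theta)^{m\widehat R}S_{k(\boldsymbol z)}(\theta R)\ge\Gamma.$$
*Then $P^m(B)\le\delta/2+2^{d+1}e^{2m\tau\kappa}/\Gamma$.*

**Proof** Let $e_k$ be the $k$th elementary symmetric polynomial. For $v\in[0,1]^{m+n}$ define
$$g(v)=\prod_{j\le m}(1-\theta v_j)\sum_{k=0}^Kc_k\,e_k(v_{m+1},\dots,v_{m+n}),\qquad c_k=\theta^k\binom{m+k-1}k\Big/\binom nk .$$

We need two properties of $g$. First, its average over all permutations of the coordinates is at most one. Indeed, mark coordinate $j$ independently with probability $\theta v_j$, and read the coordinates in uniformly random order. The average of the $k$th term is the probability that an $m$th unmarked coordinate occurs and is preceded by exactly $k$ marked ones. These events are disjoint.

Second, $g(v)\le e^{\kappa\|v-v'\|_1}g(v')$ when $\kappa$ is finite. Indeed, $c_k/c_{k-1}=\theta(m+k-1)/(n-k+1)\le\kappa$ and $0\le\partial_je_k\le e_{k-1}$. So every partial derivative of $\ln g$ is at most $\kappa$ in absolute value. If $\kappa=\infty$, the lemma is non-trivial only for $\tau=0$, where this property is not needed.

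Given $\boldsymbol z\in B$, draw $k\in\{0,\dots,k(\boldsymbol z)\}$ with probability proportional to $\binom{m+k-1}k(\theta R)^k$. From an independent stream $Z'_1,Z'_2,\dots$ of examples, keep the first $n-k$. Then keep each further example $\zeta$ with probability $\ell_{\boldsymbol z}(\zeta)$, until $k$ more have been kept. Shuffle the $n$ kept examples to obtain $\mathbf G$.

Let $v$ list the values of $\ell_{\boldsymbol z}$ on $(\boldsymbol z,\mathbf G)$. The density of $\mathbf G$ with respect to $P^n$ is
$$\frac{\sum_{k\le k(\boldsymbol z)}c_k\,e_k(v_{m+1},\dots,v_{m+n})}{S_{k(\boldsymbol z)}(\theta R)}\le\frac{g(v)}\Gamma.\tag{10}$$

Because $k\le(m-n+k)R$, (F1) shows that with probability at least $1/2$ all the kept examples come from $\mathbf Z'=(Z'_1,\dots,Z'_m)$. In that case a cover for $(\boldsymbol z,\mathbf Z')$ restricts to one for $(\boldsymbol z,\mathbf G)$, so $\mathcal N_\tau((\boldsymbol z,\mathbf G))\le\mathcal N_\tau((\boldsymbol z,\mathbf Z'))$. By $\omega$-smallness and (10),
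$$\frac{P^m(B)}2\le\frac\delta4+\frac1\Gamma\,\mathbf E_{\mathbf Y\sim P^{m+n}}\big[\mathbb I\{\mathcal N_\tau(\mathbf Y)\le2^d\}\,g(v(\mathbf Y))\big],$$
where $v(\mathbf Y)$ is the loss vector of $\mathbf Y_{[1:m]}$.

Now fix $\boldsymbol y$ and average over its permutations. As in Herbrich and Williamson (2002), choose, among the permutations with $\mathcal N_\tau\le2^d$ (if any), one whose first $m$ entries are least lucky. After reindexing, its cover serves all these permutations. We may clip the centres to $[0,1]^{m+n}$. By the two properties of $g$, each of the at most $2^d$ centres contributes at most $e^{2m\tau\kappa}$ to the average. ∎

**Proof of part 1.** Let $\varepsilon=\Lambda/m$, which we may assume is less than one. Let $B$ be the set on which the statement fails. Take $\theta=1$ and $k(\boldsymbol z)=K=n=\lfloor m\varepsilon\rfloor$. On $B$ we have $n\le mR$, which is the first condition of Lemma 12. Also,
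$$S_n(R)\ge\sum_{j\le n}\frac{(m\varepsilon)^j}{j!}=e^{m\varepsilon}\,\mathbf P\big(\mathrm{Gamma}(n+1,1)>m\varepsilon\big)\ge e^{\Lambda-1}$$
by (F2). Lemma 12 with $\Gamma=e^{\Lambda-1}$ gives $P^m(B)\le\delta$. ∎

**Proof of part 2.** Again let $B$ be the set on which the statement fails. Take
$$\theta=1-e^{-\lambda},\qquad n=\lfloor m(1-\theta)\rfloor,\qquad K=\Big\lfloor\frac{m\theta}{1-\theta}\Big\rfloor,\qquad k(\boldsymbol z)=\Big\lfloor\frac{m\theta R}{1-\theta R}\Big\rfloor.$$
Then $k(\boldsymbol z)\le K\le n$ and $k(\boldsymbol z)(1-R)\le m\theta R\le(m-n)R$. Using $1/\theta\ge1/\lambda+1/2$ and $\lambda\le1/5$,
$$\kappa\le\frac\theta{(1-\theta)^2-\theta}\le\frac1{1/\lambda-5/2}\le\lambda(1+5\lambda).$$

For $x=\theta R$ and $k=k(\boldsymbol z)$,
$$(1-x)^mS_k(x)=\mathbf P\big(\mathrm{Bin}(m+k,x)\le k\big)=\mathbf P\big(\mathrm{Beta}(k+1,m)>x\big)\ge1/e.$$
The last step is (F2), since the mean $(k+1)/(m+k+1)$ exceeds $x$. By (F3), on $B$,
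$$(1-\theta)^{m\widehat R}S_k(\theta R)\ge\exp\big(m\lambda(R-\widehat R)-m\lambda^2/8-1\big)\ge e^{\Lambda-1+2m\tau\kappa}.$$
Lemma 12 with this value of $\Gamma$ gives $P^m(B)\le\delta$. ∎
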